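# The Information Capacity of Network Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Inner-product embeddings of very different stochastic block models (SBMs) can converge to the same limit. This has been read as a loss of information that falls hardest on small communities. We ask how much is lost by the embedding that is actually trained on a sampled graph. Each community is embedded as a small cloud, and the shape of the cloud stores parameters that its position does not. For average degree $n^\alpha$ and relative observation noise $n^{-\beta}$, with $0<\beta<\alpha/2$, we find an infinite sequence of phase transitions. Between transitions, the readable cumulants of the clouds are those of order at most $m=\lfloor(1+2\alpha)/(2\alpha-2\beta)\rfloor$. When $m\ge2$, a $d$-dimensional embedding of a sparse graph determines a generic SBM with up to about $d^m/m!$ communities, and no decoder can invert it with about twice as many. For dense graphs we find the law of the entire noisy embedding in total variation, and hence its exact equivalence classes. The classes of Chuang and Chaintreau are the true ones above noise $n^{-1/4}$. Below it, their lines typically collapse to points, and the disparity in link prediction can be removed without access to the graph.

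## 1 Introduction

A network embedding is often stored, shared and used in place of its graph, so it matters what the embedding forgets. Davison & Austern (2023) showed that embeddings trained with the logistic inner-product loss converge to a limiting kernel, and that different models can share this kernel. Chuang & Chaintreau (2025) described the resulting equivalence classes for two-block SBMs. Each class in their intermediate regime is a line running from sparse to dense models, and standard link prediction selects its dense end, to the particular cost of smaller and sparser groups. They suggest that downstream tasks may have to guess which member of the class produced the embedding.

Equal limits do not imply that two embeddings are indistinguishable. An embedding consists of $n$ vectors, and fluctuations that vanish at each node can still be measured across nodes. A proof that information is lost must compare the joint laws of all $n$ vectors. We make this comparison, and prove both recovery and impossibility results.

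### 1.1 Contributions

1. **A $d$-dimensional embedding of a sparse graph stores order $d^m$ communities**, where $m$ is an explicit function of the degree and the noise (Theorem 4.1). For $m\ge 2$, the recovery and impossibility bounds match up to a factor that tends to 2. Sparser graphs have larger $m$, so they lose *less* of their model.
2. For dense graphs, the entire noisy embedding is close in total variation to independent Gaussian clouds. **The limiting kernel accounts for all of the information above noise $n^{-1/4}$, and the cloud covariances account for the rest below it** (Theorem 4.2).
3. Below this threshold, **the lines of identically-embedded SBMs collapse to single points**, unless a community is embedded at the origin. Continuous families of indistinguishable models return at about $d^2/2$ communities (Theorem 5.1).
4. **The disparity between two groups can be repaired from the embedding alone below the threshold, and the group densities cannot be recovered above it** (Corollary 6.1).

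## 2 Background

### 2.1 Limitations of low-dimensional graph representations

Seshadhri et al. (2020) showed that low-dimensional dot products cannot generate sparse, triangle-rich graphs. Chanpuriya et al. (2020) gave exact representations using two vectors per node, and Chanpuriya et al. (2021) studied the inversion of DeepWalk, with a guarantee at full rank. Taing & Levin (2026) showed that a spectral embedding of too small a dimension misestimates the latent positions. These lower bounds concern particular ways of reading an embedding. Ours hold for every decoder.

### 2.2 Fluctuations of embeddings

Central limit theorems for individual rows of spectral embeddings are well known (Athreya et al., 2016; Rubin-Delanchy et al., 2022). Pisano et al. (2022) use the model-dependent covariances to improve clustering, and Xie & Zhang (2024) give an entrywise Edgeworth expansion. We need cumulants of every order and the joint law of all rows, for the minimizer of a nonconvex, misspecified loss.

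We borrow several ideas. Tree expansions appear in the analysis of message passing (Bayati et al., 2015). Approximate independence of shuffled samples goes back to Stam (1978), and Han & Niles-Weed (2024) prove sharp forms for noisy samples. We compare Gaussian mixtures through their moments as in Wu & Yang (2020). Haim et al. (2022) reconstruct training data from optimality conditions.

### 2.3 Stochastic block models

**Definition 2.1.** The $n$ nodes are split into communities $V_1,\dots,V_k$ of sizes $\pi_an+O(1)$, with $\pi_a>0$. Distinct nodes of $V_a$ and $V_b$ are joined independently with probability $P_{ab}=\rho B_{ab}$, where $\rho=n^{\alpha-1}$. The model is *dense* if $\alpha=1$ and *sparse* if $0<\alpha<1$.

The parameters $k,\pi,B$ are fixed as $n\to\infty$. We write $A$ for the adjacency matrix, $D=n\rho$ for the degree scale, and $\Pi=\operatorname{diag}(\pi)$.

### 2.4 Our setting

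Let $\sigma$ be the logistic function, applied entrywise to matrices, and let $\ell(y,x)=\log(1+e^y)-xy$. The embedding $\hat\Omega\in\mathbb R^{n\times d}$ is any global minimizer of

$$\mathcal R(\Omega)=\sum_{i\ne j}\ell(\langle\omega_i,\omega_j\rangle,A_{ij})\qquad\text{subject to }\|\omega_i\|\le R. \tag{1}$$

Here $d$ and $R$ are fixed. This is the empirical risk of Chuang & Chaintreau under uniform vertex sampling, on a compact domain as in Davison & Austern. We train on one graph, as is done with real data, and do not redraw the graph at each step.

**Definition 2.2 (Release).** The observer sees
$$\tilde z=\rho^{-1/2}\hat\Omega O+\tau G,\qquad \tau=\tau_0n^{-\beta},\qquad 0<\beta<\alpha/2,$$
where $\tau_0>0$, $O$ is a uniformly random orthogonal matrix, and $G$ has independent standard Gaussian entries.

The rotation removes the arbitrary choice of basis. The noise is smaller than the distance between distinct limiting positions, and larger than the radius $D^{-1/2}$ of each cloud. The observer knows $\rho$, $\tau$ and the communities. When the limiting positions are distinct, the communities can be found by clustering.

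The limiting positions are the rows $x_a$ of a matrix $X\in\mathbb R^{k\times d}$. We put $K=XX^\top$.

**Sparse limit.** Let $C=I-\sqrt\pi\sqrt\pi^\top$. Let $\gamma_1\ge\dots\ge\gamma_k$ be the eigenvalues of $C\Pi^{1/2}B\Pi^{1/2}C$, with orthonormal eigenvectors $u_l$. Call $(\pi,B)$ *admissible* if $B$ has positive entries, $d<k$, and $\gamma_d>\gamma_{d+1}\ge0$. Apart from ties, this says that the model has at least $d$ homophilous directions. Set
$$X=2\Pi^{-1/2}\big(\sqrt{\gamma_1}u_1,\dots,\sqrt{\gamma_d}u_d\big),\qquad H=\tfrac14\sum_b\pi_bx_bx_b^\top=\operatorname{diag}(\gamma_1,\dots,\gamma_d).$$

**Dense limit.** Assume $P_{aa}<1$ for all $a$. Then $\sum_{a,b}\pi_a\pi_b\ell(K_{ab},P_{ab})$ has a unique positive semidefinite minimizer $K$. We take $d=\operatorname{rank}K\ge1$ and $R^2>\max_aK_{aa}$. By the standard optimality conditions, $P$ has kernel $K$ if and only if

$$Z:=\sigma(K)-P\succeq0\qquad\text{and}\qquad Z\Pi X=0. \tag{2}$$

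We call the set $F_K$ of such $P$ the *limit class*. These are the classes studied by Chuang & Chaintreau.

## 3 A motivating example

Take two equal communities with within-group probability $p$ and between-group probability $q$, where $p>q$ and $p+q<1$. The limiting positions are $\pm x$, with $\sigma(x^2)=(1+p-q)/2$. So the models $(p,q)=(0.1,0)$ and $(0.5,0.4)$ have the same limit.

Their clouds differ. The position of a node responds to its random edges, and its variance is proportional to $p(1-p)+q(1-q)$. This equals $0.09$ in the first model and $0.49$ in the second. The widths of the clouds are therefore asymptotically in the ratio $3:7$.

Sparse graphs reveal more. A node roughly averages $D$ contributions from its neighbors, so the $j$-th cumulant of its cloud has size $D^{1-j}$. From $n$ noisy points, this cumulant can be measured to accuracy $\tau^j/\sqrt n$. The ratio is

$$\frac{D^{1-j}}{\tau^j/\sqrt n}\asymp n^{\frac12+\alpha-j(\alpha-\beta)}. \tag{3}$$

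Our results show that the sign of this exponent decides what can be read, and that correlations between nodes reveal nothing further.

## 4 Information Loss

### 4.1 A capacity law for sparse SBMs

Call the embedding *invertible at* $(\pi,B)$ if some estimator computed from $\tilde z$ is consistent for the block matrix, uniformly over a neighborhood of $B$.

**Theorem 4.1 (Capacity law).** *Let $0<\alpha<1$, and suppose that the integer $m$ satisfies*
$$m<\frac{1+2\alpha}{2(\alpha-\beta)}<m+1 .$$
*Put $Q=\binom{d+m}{m}-1$.*

1. *If $k\le Q-d$, the embedding is invertible at almost every admissible $(\pi,B)$. If $m\ge2$ and $d=k-1$, it is invertible at every admissible $(\pi,B)$.*
2. *If $k\ge2Q+2d$, it is invertible at no admissible $(\pi,B)$. More precisely, for every small $\varepsilon>0$ there are symmetric matrices $\Delta_n$ with $\|\Delta_n\|_F=\varepsilon$ such that the releases under $B+\Delta_n$ and $B-\Delta_n$ have total variation distance tending to $0$.*

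The proof is in Appendix C.2. Some consequences follow.

- The decoder solves a linear system in the sample cumulants of the clouds. It also works with less noise, or none.
- It recovers all of $B$, including the degrees of the communities and the heterophilic part of the model. Neither appears in $K$.
- For $\alpha=1/2$, $\beta=1/5$ and $d=10$, we have $m=3$. Generic admissible models with up to 275 communities are invertible, and none with 590 or more are.

### 4.2 Exact characterization for dense SBMs

In the dense case, define

$$\Sigma_a=\sum_b\pi_bP_{ab}(1-P_{ab})x_bx_b^\top,\qquad H_a=\sum_b\pi_b\sigma'(K_{ab})x_bx_b^\top,\qquad \Gamma_a=H_a^{-1}\Sigma_aH_a^{-1}. \tag{4}$$

The *fine class* of $P$ consists of the members of $F_K$ with the same $\Sigma_1,\dots,\Sigma_k$.

**Theorem 4.2 (Exact equivalence classes).** *Let $\alpha=1$. The release is within $o(1)$ in total variation of a uniformly rotated matrix whose rows, before rotation, are independent with law $\mathcal N(x_a,\tau^2I+\Gamma_a/n)$ on $V_a$.*

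*For $P,P'\in F_K$, let $\vartheta^2=\sum_a\pi_a\|\Gamma_a-\Gamma'_a\|_F^2$. The total variation distance between their releases tends to*
$$\begin{cases}0&\text{if }\beta<1/4\text{ or }\vartheta=0,\\ \operatorname{erf}\big(\vartheta/(4\tau_0^2)\big)&\text{if }\beta=1/4,\\ 1&\text{if }\beta>1/4\text{ and }\vartheta>0.\end{cases}$$
*If $\beta>1/4$, there is an estimator whose distance from the fine class of $P$ tends to $0$ in probability.*

The proof is in Appendix C.3. The threshold $n^{-1/4}$ is far above the cloud radius $n^{-1/2}$. Noise can therefore hide the fluctuation of every individual node and still leave the model readable.

## 5 Identically-embedded SBMs

By (2), $F_K$ has dimension $\binom{k-d+1}{2}$. It is a line exactly when $d=k-1$, which includes the intermediate two-block regime $\Pi_m$ of Chuang & Chaintreau. The fine classes are much smaller.

**Theorem 5.1 (Fine classes).** *In the dense case, the following hold.*

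1. *If $d=k-1$ and no $x_a$ is zero, every fine class in $F_K$ is a single point.*
2. *If the matrices $x_bx_b^\top$ are linearly independent, every fine class is finite and contains at most one model with all probabilities at most $1/2$. This holds for generic $X$ when $k\le\binom{d+1}2$.*
3. *If $k\ge\binom{d+1}2+d+d\sqrt{d+2}$, the fine class of almost every member of $F_K$ contains a curve.*

The proof is in Appendix D. Without noise, recovery does not require choosing the dimension correctly.

**Proposition 5.2 (Extra dimensions).** *Suppose a dense SBM is embedded in any fixed dimension $d'\ge d=\operatorname{rank}K$. Given the noiseless embedding, the communities and $d$, there is an estimator whose distance from the fine class of $P$ tends to $0$ in probability.*

## 6 Fairness and downstream tasks

Consider a dense two-block model in $\Pi_m$, so that $d=1$, and suppose $P_{12}<1/2$. If $x_1x_2\ge0$, then (2) gives $Z_{12}\le0$ and hence $P_{12}\ge1/2$. So $x_1x_2<0$, and (2) shows that $(Z_{11},Z_{12},Z_{22})$ is proportional to $(\eta,1,1/\eta)$, where $\eta=\pi_2|x_2|/(\pi_1|x_1|)$. The baseline predictor $\sigma(K)$ overpredicts by $Z$. This is the disparity found by Chuang & Chaintreau.

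**Corollary 6.1.** *For such a model:*

1. *If $\beta>1/4$, a link predictor computed from the release is consistent for all three block probabilities.*
2. *If $\beta<1/4$, take two members of $F_K$ whose values of $P_{12}$ differ by $h>0$. Any estimator of $P_{11}$ errs by at least $\eta h/2$, with probability at least $1/2-o(1)$, under one of them. The same holds for $P_{22}$ with error $h/(2\eta)$.*

*Proof.* Part 1 combines Theorems 4.2 and 5.1(1). In part 2, a better estimator would distinguish the two releases, contrary to Theorem 4.2. ∎

Interventions such as FairWalk (Rahman et al., 2019) change the training procedure. Below the threshold, this particular disparity can instead be corrected after training.

## 7 Discussion

The limit of an embedding records only the first cumulant of each cloud. How many further cumulants can be used depends on the degree and on the precision of the release.

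Several questions remain. Theorem 4.1 leaves a factor of 2, omits the transition lines, and allows the indistinguishable pair to depend on $n$. Our impossibility results need noise larger than the cloud radius and do not cover extra dimensions. We study global minimizers under uniform vertex sampling, and do not treat random-walk sampling, degree-corrected models, or the degenerate case $K=0$.

## Impact Statement

The same statistics that correct group-level errors also disclose group-level connection rates. A non-invertible limit should not be treated as a privacy guarantee.

## Appendix A: Locating the Trained Embedding

Bold letters denote block-constant versions with $n$ rows, such as $\mathbf X,\mathbf K,\mathbf P,\mathbf Z$. We write $J$ for the all-ones matrix, $M^\circ$ for $M$ with its diagonal set to zero, $E=A-\mathbf P^\circ$, and $\hat K=\hat\Omega\hat\Omega^\top$. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_\infty$ is the largest absolute entry, and $\|\cdot\|_{\infty\to\infty}$ is the largest absolute row sum. From here on, $c$ and $C$ denote positive constants.

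We write $Y\prec b$ if, for every $\epsilon>0$, we have $\|Y\|\le n^\epsilon b$ with probability $1-n^{-\omega(1)}$. In the sparse case, all estimates are uniform over compact sets of admissible $B$. We treat $\pi_an$ as an integer. Rounding changes the proportions by $O(1/n)$, which the error terms absorb.

Call $A$ *typical* if $\|E\|$ and all the numbers $|(E\mathbf 1_{V_b})_i|$ are at most $2\sqrt D\log n$. By the scalar and matrix Bernstein inequalities (Tropp, 2012), these bounds hold without the factor 2 with probability $1-n^{-\omega(1)}$. In that event, $A$ and every graph differing from it in one pair are typical. For typical graphs, $A$ and $E$ have absolute row sums $O(D)$.

The optimality conditions for (1) give multipliers $\mu_i\ge0$, vanishing when $\|\hat\omega_i\|<R$, such that

$$(A-\sigma(\hat K)^\circ)\hat\Omega=\operatorname{diag}(\mu)\hat\Omega. \tag{5}$$

Let $z$ be the rotation of $\rho^{-1/2}\hat\Omega$ closest to $\mathbf X$ in Frobenius norm. Then $z$ lies in the subspace $\mathcal S=\{\delta:\mathbf X^\top\delta\text{ is symmetric}\}$. Put $\mathcal L(w)=\mathcal R(\sqrt\rho\,w)/(2\rho D)$, so that
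$$\nabla\mathcal L(w)=(\sigma(\rho ww^\top)^\circ-A)w/D.$$
We use the following bound (Tu et al., 2016, Lemma 5.4). For $V\in\mathbb R^{n\times d}$, with $s_{\min}$ the least singular value,

$$\min_{O\text{ orthogonal}}\|VO-\mathbf X\|_F\le2\|VV^\top-\mathbf K\|_F/s_{\min}(\mathbf X). \tag{6}$$

Here $s_{\min}(\mathbf X)\asymp\sqrt n$.

**Lemma A.1.** *For typical $A$ and large $n$:*

1. *$\|z-\mathbf X\|_\infty=o(1)$. In the dense case, also $\|z-\mathbf X\|_F=O(\log n)$.*
2. *If $\|w-\mathbf X\|_\infty=o(1)$, then $\langle\delta,\nabla^2\mathcal L(w)\delta\rangle\ge c\|\delta\|_F^2$ for all $\delta\in\mathcal S$.*
3. *$\nabla\mathcal L(z)=0$, and $z$ is unique. Permuting nodes within communities permutes the rows of $z$.*

*Proof of part 1, dense case.* For later use we allow training dimension $d'\ge d$. Put $\Delta=\hat K-\mathbf K$, which has rank at most $2d'$. By (2), $\langle\mathbf Z,\Delta\rangle=\langle\mathbf Z,\hat K\rangle\ge0$. Compare $\hat\Omega$ with $\mathbf X$ and use strong convexity of $\ell$ on $[-R^2,R^2]$:
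$$0\ge\sum_{i\ne j}\big[(\mathbf Z-E)_{ij}\Delta_{ij}+c\Delta_{ij}^2\big]\ge c\|\Delta\|_F^2-\sqrt{2d'}\,\|E\|\,\|\Delta\|_F-O(n).$$
So $\|\Delta\|_F=O(\sqrt n\log n)$. Rotate so that $\hat\Omega=[V,U]$, where $V$ consists of the first $d$ principal coordinates. Since $\mathbf K$ has rank $d$, we have $\|UU^\top\|_F\le\|\Delta\|_F$. After rotating $V$ as in (6),

$$\|V-\mathbf X\|_F=O(\log n),\qquad\|U\|_F^2=O(\sqrt n\log n). \tag{7}$$

For $i\in V_a$, the row $\hat\omega_i$ minimizes $n^{-1}\sum_{j\ne i}\ell(\langle\cdot,\hat\omega_j\rangle,A_{ij})$ over the ball. By (7) and typicality, the value of this function at $(v,u)$ is uniformly
$$\sum_b\pi_b\ell(\langle v,x_b\rangle,P_{ab})+o(1).$$
The sum is strictly convex in $v$, and by (2) it is minimized at $x_a$. Hence $\|V-\mathbf X\|_\infty=o(1)$.

*Proof of part 1, sparse case.*

**Step 1: the kernel.** Put $g(y)=\log\cosh(y/2)$ and $M=(A-J/2)^\circ$. For an embedding with Gram matrix $Y$, the risk minus the risk at zero is
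$$F(Y)=\sum_{i\ne j}g(Y_{ij})-\langle M,Y\rangle .$$
The matrix $\bar M=(I-J/n)\mathbf P(I-J/n)$ has entries $O(\rho)$, and its nonzero eigenvalues are the nonzero $D\gamma_l$. If a unit vector $v$ has component $t$ along $\mathbf 1/\sqrt n$, then
$$v^\top(\mathbf P-J/2-\bar M)v\le CD|t|-nt^2/2\le C^2D^2/n.$$
Consequently

$$M\preceq\bar M+o(D)I. \tag{8}$$

Let $t=\operatorname{tr}\hat K$. Since $g(y)\ge cy^2$ on $[-R^2,R^2]$, we get $0\ge F(\hat K)\ge ct^2/d-CDt$. So $t=O(D)$.

Put $\Psi(Y)=\|Y\|_F^2/8-\langle\bar M,Y\rangle$. By the eigenvalue gap, its unique minimizer among positive semidefinite matrices of rank at most $d$ is $\rho\mathbf K$. Since $g(y)\le y^2/8$ and $J\mathbf K=0$,
$$F(\hat K)\le F(\rho\mathbf K)\le\Psi(\rho\mathbf K)+o(D^2).$$

Call $i$ *heavy* if $\|\hat\omega_i\|>\rho^{1/4}$, and *light* otherwise. There are $O(D/\sqrt\rho)=o(n)$ heavy nodes. Let $K'$ be $\hat K$ with the heavy rows and columns set to zero. Cauchy–Schwarz gives $\langle\bar M,\hat K-K'\rangle=o(D^2)$. On the entries of $K'$ we have $g(y)=(1-o(1))y^2/8$. Using (8),
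$$F(\hat K)\ge\Psi(K')+c\|\hat K-K'\|_F^2-o(D^2).$$
Thus $\|\hat K-K'\|_F=o(D)$, and $K'$ minimizes $\Psi$ up to $o(D^2)$. The bounded matrices $K'/D$ and $\bar M/D$ are supported on a common subspace of dimension at most $d+k$. Compactness and uniqueness therefore give $\|\hat K-\rho\mathbf K\|_F=o(D)$. By (6), $\|z-\mathbf X\|_F=o(\sqrt n)$. Also,

$$\sum_{i\text{ heavy}}\|\hat\omega_i\|^2\le\sqrt d\,\|\hat K-K'\|_F=o(D),\qquad\text{so}\qquad\sum_i\|\hat\omega_i\|^3=o(D). \tag{9}$$

**Step 2: the multipliers.** Row $i$ of (5) reads
$$\mu_i\hat\omega_i+\tfrac12\sum_j\hat\omega_j=(A\hat\Omega)_i+\tfrac12\hat\omega_i-\sum_{j\ne i}\big(\sigma(\hat K_{ij})-\tfrac12\big)\hat\omega_j .$$
Split the neighbors of $i$ into light and heavy. By Cauchy–Schwarz and (9), $(A\hat\Omega)_i=o(D)$ uniformly. At a light node, $\mu_i=0$ and the last sum is $O(\rho^{1/4}D)$. Hence $\sum_j\hat\omega_j=o(D)$. At a node of norm $R$, take the inner product with $\hat\omega_i$ and use $(\sigma(y)-\frac12)y\ge0$. This gives $\max_i\mu_i=o(D)$.

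**Step 3: individual entries.** Rewrite (5) as
$$(E+\mathbf P-J/2-W)z=\hat Kz/4 .$$
Here $W$ is symmetric, $W_{ii}=\mu_i+O(1)$, and $W_{ij}=\sigma(\hat K_{ij})-\frac12-\hat K_{ij}/4=O(|\hat K_{ij}|^3)$ for $i\ne j$. By (9) and Step 2, $\|W\|\le\|W\|_{\infty\to\infty}=o(D)$.

Rotate $z$ to its principal axes, and rotate $\mathbf X$ with it. Each column $v$ of $z$ satisfies $\hat Kv/4=\lambda v$ with $\lambda\asymp D$. Hence
$$(I-E/\lambda)v=\xi-Wv/\lambda,$$
where $\xi=(\mathbf P-J/2)v/\lambda$ is block-constant. It follows that $\|v-\xi\|=o(\sqrt n)$. So $\xi$ is entrywise within $o(1)$ of the corresponding column of $\mathbf X$. Since $D=n^\alpha$,
$$\|(I-E/\lambda)^{-1}\|_{\infty\to\infty}\le\sum_{t\ge0}\min\big\{C^t,\ \sqrt n\,(C\log n/\sqrt D)^t\big\}=O(1).$$
The identity $v-\xi=(I-E/\lambda)^{-1}(E\xi-Wv)/\lambda$ now gives $\|v-\xi\|_\infty\le o(1)(1+\|v\|_\infty)$. This proves part 1.

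*Proof of part 2.* Up to $o(1)\|\delta\|_F^2$, the Hessian form equals
$$\frac1{2n}\sum_{i,j}\sigma'(\rho\mathbf K_{ij})\,(\delta\mathbf X^\top+\mathbf X\delta^\top)_{ij}^2+\frac1D\big\langle\sigma(\rho\mathbf K)-\mathbf P,\ \delta\delta^\top\big\rangle .$$
For $\delta\in\mathcal S$, we have $\|\delta\mathbf X^\top+\mathbf X\delta^\top\|_F^2=2\|\delta\mathbf X^\top\|_F^2+2\|\mathbf X^\top\delta\|_F^2$.

In the dense case, the first term is therefore at least $c\|\delta\|_F^2$, and the second is nonnegative by (2). In the sparse case, $\mathbf X^\top\mathbf X=4nH$, so the first term is at least $(\gamma_d-o(1))\|\delta\|_F^2$. By (8),
$$\sigma(\rho\mathbf K)-\mathbf P\succeq\rho\mathbf K/4-\bar M-o(D)I\succeq-(\gamma_{d+1}+o(1))DI.$$
The eigenvalue gap gives the claim.

*Proof of part 3.* By part 1, the constraints are inactive, so $z$ is stationary. By part 2, two aligned minimizers coincide. Equivariance follows from uniqueness. ∎

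## Appendix B: Cumulants of the Clouds

Let $\kappa_{a,j}$ be the order-$j$ cumulant tensor of the empirical distribution of $(z_i)_{i\in V_a}$.

### B.1 Tree polynomials

Let $T$ be a rooted tree with $|T|\ge1$ edges, whose non-root vertices are labeled by communities. Define
$$\chi_T(i)=\sum_h\prod_{uv\in T}E_{h(u)h(v)} .$$
The sum is over all maps $h$ that send the root to $i$ and every other vertex into the community of its label. Call $T$ a *path* if each vertex has at most one child. The joint law of these variables is the same for all $i\in V_a$.

**Lemma B.1.** *Fix finitely many trees.*

1. *$\chi_T(i)\prec D^{|T|/2}$. The joint moments of the variables $D^{-|T|/2}\chi_T(i)$ of any fixed order are bounded. Their empirical joint moments and cumulants over $V_a$ are within $O_p(n^{-1/2})$ of the true ones.*
2. *Let $j\ge2$ and $t=|T_1|+\dots+|T_j|$. The joint cumulant of $\chi_{T_1}(i),\dots,\chi_{T_j}(i)$ is $O(D^{t-j+1})$. If all the trees are paths and $t>j$, it is $O(D^{t-j})$.*

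*Proof.* Expand into maps and group them by their pattern of coincidences. There are boundedly many patterns. If the maps use $e$ distinct edges, the corresponding moment or cumulant is $O(\rho^e)$. It vanishes if some edge is used only once in total.

(1) A term of $\mathbb E\chi_T(i)$ has $e\le|T|/2$, and its connected image has at most $e$ vertices other than $i$. So $\mathbb E\chi_T(i)=O(D^{|T|/2})$. In the variance of $\sum_{i\in V_a}\chi_T(i)$, the two images must share an edge. Their union then has $e\le|T|$ edges and at most $e+1$ vertices, so the variance is $O(nD^{|T|})$.

A product of tree polynomials is the polynomial of the trees glued at their roots. Markov's and Chebyshev's inequalities therefore give the claims about size and moments. Cumulants are polynomials in moments.

(2) Suppose the union of the images has $v$ vertices other than $i$. Then $v\le e$, and the pattern contributes $O(n^v\rho^e)$. Form a bipartite incidence multigraph between the $j$ trees and the $e$ edges, with one link for each of the $t$ uses of an edge. By independence, the cumulant vanishes unless this multigraph is connected. Thus $e\le t-j+1$, which gives the first bound.

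If $e\le t-j$ or $v<e$, the contribution is $O(D^{t-j})$. Otherwise, both the union of the images and the incidence multigraph are trees. We show that this is impossible for paths with $t>j$.

Some path has at least two edges. Its first two image edges $f_1,f_2$ are distinct, because there are no double links. For the same reason, the second use of $f_2$ is by another path. That path starts at $i$, and the union is a tree, so it also uses $f_1$. This creates a cycle in the incidence multigraph. ∎

### B.2 Size of the cumulants

**Lemma B.2.** *We have $\max_{i\in V_a}\|z_i-\kappa_{a,1}\|\prec D^{-1/2}$. For fixed $j\ge2$,*
$$\kappa_{a,j}=D^{1-j}\Theta_{a,j}+O_p(D^{-j/2}n^{-1/2}),\qquad\Theta_{a,j}=O_p(1).$$
*In the sparse case, $\Theta_{a,j}=\sum_b\pi_bB_{ab}(H^{-1}x_b)^{\otimes j}+o_p(1)$.*

*Proof.* Let $A$ be typical, and write $H_a=H$ in the sparse case. For $i\in V_a$, stationarity says that $f_a(z_i)=(Ez)_i/D$, where
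$$f_a(v)=\frac1D\Big[\sum_b\sum_{l\in V_b}\big(\sigma(\rho\langle v,z_l\rangle)-P_{ab}\big)z_l-\big(\sigma(\rho\|v\|^2)-P_{aa}\big)v\Big].$$
This function is random, but it is the same for every $i\in V_a$. By Lemma A.1, $f_a'(x_a)=H_a+o(1)$. Each higher derivative is $O(\rho)$ near $x_a$. Also $\|Ez\|_\infty=o(D)$, by typicality and Lemma A.1.

Hence $f_a$ has a local inverse $\phi_a$ on a ball of fixed radius about $0$, with bounded derivatives of each order, and
$$z_i=\phi_a\big((Ez)_i/D\big),\qquad\phi_a(0)=x_a+o(1),\qquad\phi_a'(0)=H_a^{-1}+o(1).$$
In the sparse case, the higher derivatives of $\phi_a$ are $o(1)$.

Let $\tilde\phi_a$ be the Taylor polynomial of $\phi_a$ of degree $L$ at $0$. For $i\in V_a$, define
$$w_i^{(0)}=\phi_a(0),\qquad w_i^{(s+1)}=\tilde\phi_a\big((Ew^{(s)})_i/D\big).$$
By induction on $s$,

$$w_i^{(s)}=\phi_a(0)+\sum_Tc^{(s)}_{a,T}\,D^{-|T|}\chi_T(i), \tag{10}$$

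where the sum is finite and the random vector coefficients are bounded. For $s\ge1$, the one-edge tree with label $b$ has coefficient $\phi_a'(0)\phi_b(0)$. A tree that is not a path arises only through a higher derivative, so its coefficient is $o(1)$ in the sparse case.

Lemma B.1 gives $(Ew^{(s)})_i/D\prec D^{-1/2}$. Therefore
$$\|z-w^{(s+1)}\|_F\le\frac{C\log n}{\sqrt D}\|z-w^{(s)}\|_F+r_s,\qquad r_s\prec\sqrt n\,D^{-(L+1)/2}.$$
Taking $s=L$ to be a large constant makes the error smaller than any prescribed negative power of $n$. So we may replace $z$ by (10). The bound on the radius follows.

Empirical cumulants are multilinear, even when the coefficients depend on $A$. By Lemma B.1(1), a tuple of $j$ trees of total size $t\ge j$ contributes its coefficients times
$$D^{-t}\operatorname{cum}\big(\chi_{T_1}(i),\dots,\chi_{T_j}(i)\big)+O_p(D^{-t/2}n^{-1/2}).$$
Lemma B.1(2) gives the general bound. In the sparse case, it also shows that only tuples of one-edge trees contribute to $\Theta_{a,j}$ beyond $o(1)$. These have zero cumulant unless all labels equal some $b$. In that case the cumulant is $(1+o(1))D\pi_bB_{ab}$, because every cumulant of a Bernoulli$(p)$ variable is $p+O(p^2)$. ∎

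### B.3 Concentration of the cumulants

The $o_p(1)$ term in Lemma B.2 is too coarse for an impossibility result. The next lemma controls its random part.

**Lemma B.3.** *For fixed $j\ge1$, each entry $h$ of $\kappa_{a,j}$ has variance at most $n^{o(1)}D^{-j}/n$.*

*Proof.* Let $A^f$ be $A$ with the pair $f=\{i,l\}$ flipped. The Efron–Stein inequality gives
$$\operatorname{Var}h\le C\rho\,\mathbb E\sum_f\big(h(A^f)-h(A)\big)^2.$$
Since $h$ is polynomially bounded, events of probability $n^{-\omega(1)}$ can be ignored. So assume that $A$ and all $A^f$ are typical.

Let $z'$ be the aligned embedding of $A^f$, and put $\delta=z'-z\in\mathcal S$. With $\mathcal L$ the loss for $A$, stationarity for the two graphs gives
$$\nabla\mathcal L(z')-\nabla\mathcal L(z)=b_f:=\pm\big(e_iz_l'^{\top}+e_lz_i'^{\top}\big)/D .$$
By Lemma A.1(2), $\|\delta\|_F=O(1/D)$.

The summand $\sigma(\rho\langle w_u,w_v\rangle)w_v/D$ of the gradient has second derivatives $O(\rho/n)$ in $(w_u,w_u)$, and $O(1/n)$ in the other pairs of variables. With $\mathcal H=\nabla^2\mathcal L(z)$, Taylor's theorem therefore gives
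$$\mathcal H\delta=b_f+r_f,\qquad\|r_f\|_F\le C(\rho+n^{-1/2})\|\delta\|_F^2\le C(\rho+n^{-1/2})D^{-2}.$$

Now view $h$ as a function of $z$. It is linear if $j=1$. Otherwise it is a polynomial in the central moments, homogeneous of degree $j$ in $z$. By the radius bound in Lemma B.2, on the segment from $z$ to $z'$ we have
$$\|\nabla h\|_F\prec D^{-(j-1)/2}n^{-1/2},\qquad\|\nabla^2h\|\prec D^{-(j-2)/2}n^{-1}.$$
By Lemma A.1(2), there is $\theta\in\mathcal S$, not depending on $f$, such that $\|\theta\|_F\le C\|\nabla h(z)\|_F$ and $\langle\theta,\mathcal H\,\cdot\,\rangle=\langle\nabla h(z),\cdot\,\rangle$ on $\mathcal S$. Thus
$$h(A^f)-h(A)=\langle\theta,b_f\rangle+\langle\theta,r_f\rangle+s_f,\qquad s_f\prec D^{-j/2-1}n^{-1}.$$
Each row of $\theta$ meets $n-1$ pairs, so $\sum_f\langle\theta,b_f\rangle^2\le CnD^{-2}\|\theta\|_F^2$. The same bound holds for $\sum_f\langle\theta,r_f\rangle^2$, because $n^2(\rho^2+n^{-1})D^{-4}\le2nD^{-2}$. Altogether,
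$$\sum_f\big(h(A^f)-h(A)\big)^2\prec D^{-j-1}.$$
Multiplying by $\rho=D/n$ proves the lemma. ∎

## Appendix C: Proofs of the Main Theorems

### C.1 A shuffled cloud reveals only its cumulants

For $v\in(\mathbb R^d)^N$, let $\mathsf S(v)$ be the law obtained by permuting the points uniformly and adding independent standard Gaussians.

**Lemma C.1.** *Fix $0<c<1/2$. Suppose that every point of $v$ and of $v'$ is within $N^{-c}$ of the mean of its cloud. Suppose also that their empirical cumulants of orders $1,\dots,\lceil1/c\rceil$ differ by $o(N^{-1/2})$. Then $\mathrm{TV}(\mathsf S(v),\mathsf S(v'))\to0$.*

*Proof.* Let $g_u$ be the density of $\mathcal N(u,I)$, and put $\bar g=N^{-1}\sum_ig_{v_i}$. Define $\bar g'$ in the same way. By convexity,
$$\chi^2(g_{v_i}\|\bar g)\le\max_l\big(e^{\|v_i-v_l\|^2}-1\big)=O(N^{-2c}).$$
Reveal the shuffled points in order. Given the indices already used, the next observation has density $\bar g_S$, the average over the set $S$ of unused indices. This is a uniformly random set of its size. The variance of a sample mean without replacement is at most the variance with replacement, so $\mathbb E\chi^2(\bar g_S\|\bar g)=O(N^{-2c}/|S|)$. The chain rule and convexity of relative entropy give
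$$\mathrm{KL}\big(\mathsf S(v)\,\|\,\bar g^{\otimes N}\big)=O(N^{-2c}\log N)\to0.$$
The same holds for $v'$.

Translate both clouds so that $v$ has mean zero. All points then have norm at most $2N^{-c}$, and Jensen's inequality gives $\bar g\ge e^{-1/2}g_0$. Let $M_j,M_j'$ be the empirical moment tensors. Since $\int g_ug_w/g_0=e^{\langle u,w\rangle}$,
$$\chi^2(\bar g'\|\bar g)\le e^{1/2}\int\frac{(\bar g-\bar g')^2}{g_0}=e^{1/2}\sum_{j\ge1}\frac{\|M_j-M_j'\|_F^2}{j!}.$$
The terms with $j\le\lceil1/c\rceil$ are $o(1/N)$, because moments are polynomials in cumulants. The remaining terms sum to $O(N^{-2})$. Hence $\mathrm{KL}(\bar g'^{\otimes N}\|\bar g^{\otimes N})\to0$, and Pinsker's inequality finishes the proof. ∎

The release has the same law as $(z+\tau G)O$. By Lemma A.1(3), shuffling $z$ within communities changes its law by $o(1)$ in total variation. By Lemma B.2, with probability tending to 1, each cloud of $z/\tau$ satisfies the radius hypothesis for any fixed $c<\alpha/2-\beta$. Applying Lemma C.1 conditionally, one community at a time, gives the following principle.

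> **(★)** Suppose two independent random embeddings have these symmetry and radius properties, and $\kappa_{a,j}-\kappa'_{a,j}=o_p(\tau^j/\sqrt n)$ for all $a$ and each fixed $j\ge1$. Then their releases are at total variation distance $o(1)$.

### C.2 Theorem 4.1: Capacity law

**Part 1.** Condition on $z$. The empirical moments of $(z_i-\kappa_{a,1})/\tau+G_i$ over $V_a$ are within $O_p(n^{-1/2})$ of their conditional means. Cumulants add under convolution. So the sample cumulants of the noisy cloud estimate $\kappa_{a,j}$ with error $O_p(\tau^j/\sqrt n)$, after subtracting $\tau^2I$ when $j=2$. By (3), this error is $o(D^{1-j})$ for $j\le m$. The error term in Lemma B.2 is smaller still.

We can therefore estimate $X$, $H$ and the limits $\Theta^*_{a,j}$ of $\Theta_{a,j}$ consistently, up to a common rotation. These quantities satisfy

$$\sum_b\pi_bB_{ab}x_b-\zeta=Hx_a,\qquad\sum_b\pi_bB_{ab}(H^{-1}x_b)^{\otimes j}=\Theta^*_{a,j}\quad(2\le j\le m), \tag{11}$$

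for some $\zeta\in\mathbb R^d$ not depending on $a$. The first equation is the eigenvector equation defining $X$. The system is linear in $(B,\zeta)$ and is covariant under rotations. If it is injective, least squares with the estimated coefficients is consistent. Consistency is locally uniform, because injectivity is an open condition.

*Suppose $k\le Q-d$.* It is enough that the vectors $\nu(x_b)$ be linearly independent, where $\nu(x)=(x^{\otimes2},\dots,x^{\otimes m})$. The image of $\nu$ spans a space of dimension $Q-d$, so this holds for generic $x_1,\dots,x_k$.

Our points obey the constraint $x_k=-\sum_{a<k}\pi_ax_a/\pi_k$. After this substitution, the Gram determinant of the $\nu(x_b)$ is a polynomial in $x_1,\dots,x_{k-1}$ and the ratios $\pi_a/\pi_k$. It is not identically zero: since $k>d$, generic $x_1,\dots,x_{k-1}$ span $\mathbb R^d$, and real ratios then produce any $x_k$. So independence holds for almost every $\pi$ and almost every centered $X$.

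Independence depends only on the column space of $X$. The compression of $\Pi^{1/2}B\Pi^{1/2}$ to $\sqrt\pi^{\perp}$ is a surjective linear function of $B$. On symmetric operators, Lebesgue measure has the same null sets as the Gaussian orthogonal ensemble, whose top eigenspaces are uniformly distributed. Hence independence holds for almost every admissible $B$.

*Suppose $d=k-1$ and $m\ge2$.* Let $(\Delta,\zeta)$ solve the homogeneous system. The columns of $\Pi X$ span $\mathbf 1^\perp$, so the first equation gives $\Delta=\mathbf 1u^\top+u\mathbf 1^\top$ for some $u$. The equation for $j=2$ gives $\Delta w=0$, where $w_b=\pi_b\|x_b\|^2$. Now $\mathbf 1^\top w>0$. So $w^\top\Delta w=0$ forces $u^\top w=0$, and then $\Delta w=0$ forces $u=0$. Thus the system is injective.

**Part 2.** Let $\mathcal W$ be the space of symmetric matrices $\Delta$ with $\Delta\Pi X=0$. Since $k\ge2Q+2d$,
$$\dim\mathcal W\ge\binom{k+1}2-kd>kQ .$$
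For small $\varepsilon$, every $B+\Delta$ with $\Delta\in\mathcal W$ and $\|\Delta\|_F\le\varepsilon$ is admissible and has the same $X$. So we can use the same function $A\mapsto z$ for all of these models.

For fixed $n$, the map
$$\Delta\longmapsto\big(\mathbb E_{B+\Delta}\,\kappa_{a,j}\big)_{a\le k,\ 1\le j\le m}$$
is polynomial. Cumulant tensors are symmetric, so its values lie in a space of dimension $kQ$. By the Borsuk–Ulam theorem, it takes the same value at some antipodal pair $\pm\Delta_n$ on the sphere of radius $\varepsilon$ in $\mathcal W$.

Compare independent embeddings from $B+\Delta_n$ and $B-\Delta_n$. Recall that $\tau\sqrt D$ grows as a positive power of $n$.

- For $j\le m$, the cumulants have equal means. By Lemma B.3, they differ by $o_p(\tau^j/\sqrt n)$.
- For $j>m$, Lemma B.2 and (3) show that both cumulants are themselves $o_p(\tau^j/\sqrt n)$.

Principle (★) shows that the total variation distance tends to $0$. The two block matrices stay $2\varepsilon$ apart, which rules out uniform consistency on any neighborhood of $B$. ∎

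### C.3 Theorem 4.2: Exact equivalence classes

**Gaussian approximation.** Let $\delta=z-\mathbf X$, with block means $\bar\delta_b$. Lemmas A.1 and B.2 give $\|\delta\|_F\prec1$ and $\|\delta\|_\infty\prec n^{-1/2}$. Expand $\nabla\mathcal L(z)=0$ about $\mathbf X$, using $\mathbf Z\mathbf X=0$ and $\|E\delta\|_F\prec\sqrt n$. This gives

$$\|\mathcal H_0\delta-E\mathbf X/n\|_F\prec n^{-1/2}, \tag{12}$$

where, for $i\in V_a$,
$$(\mathcal H_0\delta)_i=H_a\delta_i+\sum_b\pi_b\big[\sigma'(K_{ab})x_bx_a^\top+Z_{ab}I\big]\bar\delta_b .$$
The operator $\mathcal H_0$ is within $o(1)$ of $\nabla^2\mathcal L(\mathbf X)$, so it is uniformly positive on $\mathcal S$. It preserves the block-constant matrices. On matrices with zero block means, it acts by $H_a$ on the rows in $V_a$.

The block-constant part of $\delta$ lies in $\mathcal S$, and the block means of $E\mathbf X$ are $\prec1$ by Hoeffding's inequality. Projecting (12) onto block-constant matrices therefore gives
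$$\kappa_{a,1}-x_a\prec n^{-1}.$$
By Lemma B.1, the empirical covariance of $(E\mathbf X)_i/\sqrt n$ over $V_a$ is $\Sigma_a+O_p(n^{-1/2})$. The complementary projection of (12) then gives, for every $\epsilon>0$,
$$\kappa_{a,2}=\Gamma_a/n+O_p(n^{-3/2+\epsilon}).$$
For $j\ge3$, Lemma B.2 gives $\kappa_{a,j}=O_p(n^{-(j+1)/2})$.

An array of independent $\mathcal N(x_a,\Gamma_a/n)$ points satisfies the same estimates, as well as the symmetry and radius conditions. Since $\beta<1/2$, principle (★) proves the first assertion. From now on we work in the Gaussian model.

**The case $\beta<1/4$ or $\vartheta=0$.** Before rotation, the relative entropy between the two laws is $O(\vartheta^2/(n\tau^4))$, which tends to $0$.

**The case $\beta>1/4$.** Let $C_a$ be the sample covariance of cloud $a$. Its sampling error is $O_p(\tau^2/\sqrt n)=o_p(1/n)$. So the cloud means and the matrices $n(C_a-\tau^2I)$ estimate $x_a$ and $\Gamma_a$ consistently, up to a common rotation. They therefore also estimate $K$ and $\Sigma_a=H_a\Gamma_aH_a$.

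Insert these estimates into (2) and the definition of $\Sigma_a$. Choose a symmetric $\hat P\in[0,1]^{k\times k}$ minimizing the total violation, measured by Frobenius norms and by distance to the positive semidefinite cone. The violation is continuous and rotation-invariant, and in the limit it vanishes exactly on the fine class. By compactness, $\hat P$ approaches this class. If $\vartheta>0$, the fine classes of $P$ and $P'$ are disjoint compact sets, so the distance tends to $1$.

**The case $\beta=1/4$.** First omit the rotation. Put
$$\Xi_a=\sqrt n\,(C_a/\tau^2-I),\qquad S=\sum_a\pi_a\langle\Xi_a,\Gamma_a-\Gamma'_a\rangle .$$
Under either model, $\Xi_a=O_p(1)$, and $S$ is asymptotically normal with variance $2\vartheta^2$. The two limiting means differ by $\vartheta^2/\tau_0^2$. Expanding the Gaussian densities shows that the log-likelihood ratio is $S/(2\tau_0^2)$ plus a constant plus $o_p(1)$. So a threshold test on $S$ is asymptotically optimal, and the distance tends to $\operatorname{erf}(\vartheta/(4\tau_0^2))$.

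The random rotation cannot increase this distance. It also does not decrease the limit. Since $X$ has full column rank, the cloud means determine the rotation up to $o_p(1)$. An error of this size conjugates each $\Xi_a$ by $I+o_p(1)$, and so changes $S$ by $o_p(1)$. ∎

## Appendix D: Proofs for the Fine Classes

### D.1 Theorem 5.1

**Part 1.** Let $u$ span the kernel of $X^\top\Pi$, so that $\sum_b\pi_bu_bx_b=0$. By (2), the members of $F_K$ have the form $\sigma(K)-tuu^\top$ with $t\ge0$. Put $T_{ab}=\sigma(K_{ab})-\frac12$, so that
$$P_{ab}(1-P_{ab})=\tfrac14-(T_{ab}-tu_au_b)^2.$$
Suppose that $t\ne t'$ give the same matrices $\Sigma_a$. Let $s=(t+t')/2>0$, and let $\mathcal I$ be the support of $u$. Subtracting the two expressions for $\Sigma_a$ gives

$$\sum_{b\in\mathcal I}\pi_bu_b\,(T_{ab}-su_au_b)\,x_bx_b^\top=0\qquad(a\in\mathcal I). \tag{13}$$

No $x_b$ is zero, so $|\mathcal I|\ge2$. The linear dependence is unique, so every proper subset of $\{x_b\}_{b\in\mathcal I}$ is independent.

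*Case $|\mathcal I|\ge3$.* Given $b\in\mathcal I$, choose two other indices $b',b''\in\mathcal I$. There is a linear form equal to 1 at $x_b$ that vanishes at the points indexed by $\mathcal I\setminus\{b,b'\}$. There is another for $b''$. Their product vanishes at every point indexed by $\mathcal I$ except $x_b$. So the matrices $x_bx_b^\top$, $b\in\mathcal I$, are independent.

By (13), $T_{ab}=su_au_b$ on $\mathcal I\times\mathcal I$. Hence
$$\sum_{a,b\in\mathcal I}\pi_a\pi_bT_{ab}K_{ab}=s\Big\|\sum_b\pi_bu_bx_b\Big\|^2=0.$$
Every term on the left is nonnegative, and the diagonal terms are positive. This is a contradiction.

*Case $|\mathcal I|=2$.* Say $\mathcal I=\{1,2\}$ and $\|x_1\|\le\|x_2\|$. Then $\pi_1u_1x_1=-\pi_2u_2x_2$. Substituting this into (13) with $a=1$ gives
$$T_{11}K_{11}-T_{12}K_{12}=s\,(u_1^2K_{11}-u_1u_2K_{12})=su_1^2K_{11}(1+\pi_1/\pi_2)>0.$$
But $|K_{12}|\ge K_{11}$, and $y(\sigma(y)-\frac12)$ is even and increasing in $|y|$. So the left side is at most $0$, again a contradiction.

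**Part 2.** Under linear independence, (4) determines every $P_{ab}(1-P_{ab})$. It therefore determines each $P_{ab}$ up to reflection about $1/2$. The matrices $xx^\top$ span a space of dimension $\binom{d+1}2$, which gives the claim about generic $X$.

**Part 3.** Put $q=\binom{d+1}2$. The hypothesis implies $(k-q)^2\ge2kd$. Consider the linear map
$$S\longmapsto\Big(\sum_b\pi_bS_{ab}x_bx_b^\top\Big)_{a\le k}$$
on symmetric $k\times k$ matrices. Its kernel consists of the matrices that annihilate a fixed subspace of dimension at most $q$. The kernel thus has dimension at least $\binom{k-q+1}2>kd$. So the image has dimension less than
$$\binom{k+1}2-kd\le\binom{k-d+1}2=\dim F_K .$$
Hence the polynomial map $P\mapsto(\Sigma_a)_a$ has rank below $\dim F_K$ everywhere. Its rank is maximal, and so locally constant, outside a null set. By the constant rank theorem, the level set through almost every point has positive dimension. ∎

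### D.2 Proposition 5.2

Use the decomposition $\hat\Omega=[V,U]$ from the proof of Lemma A.1. Since $\|V-\mathbf X\|_\infty=o(1)$ and $R^2>\max_aK_{aa}$, a node of norm $R$ has $\|U_i\|\ge c$. By (7), there are $o(n)$ such nodes. Discard them.

The observer can compute $y=\sigma(\hat K)^\circ V$, up to the same rotation as $V$. At every remaining node, (5) gives $y_i=(AV)_i$. By (7),
$$AV=\mathbf PV+E\mathbf X+r,\qquad\|r\|_F=O(\sqrt n\log^2n).$$
The term $\mathbf PV$ is block-constant. By Lemma B.1, the vectors $(E\mathbf X)_i/\sqrt n$, $i\in V_a$, have empirical covariance $\Sigma_a+o_p(1)$ and empirical fourth moments $O_p(1)$. By Cauchy–Schwarz, discarding $o(n)$ of them does not change the limit of this covariance.

So the covariance of $y_i/\sqrt n$ over the remaining nodes of $V_a$ tends to $\Sigma_a$, and the block means of $V$ tend to $x_a$. The estimator $\hat P$ of Appendix C.3, computed from these estimates, approaches the fine class. ∎
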